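\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\xs}{x^\star}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ASG}{\textsc{asg}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\title{On the Divergence of Nesterov's Accelerated Gradient Method\\ in the Finite-Sum Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Assran and Rabbat that Nesterov's method, with the standard step-size and momentum, can diverge on a finite sum of smooth strongly-convex quadratics with a common minimizer. After one rescaling, each step of the method either continues along a straight line or jumps to zero. This gives an exact product formula for the error, and Jensen's inequality finishes the proof. The formula also exposes a condition on the sampling order that the original proof uses but the original statement omits. Without it the statement is false, because the method is stable on all such quadratics when it alternates between two mini-batches. Our proof covers every sampling scheme for which the concluding estimate of the original proof is valid. For stationary sampling of single terms, our condition is necessary and sufficient.
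\end{abstract}

\section{Introduction}

Training a model on a data set usually means solving a problem of the form
\[
\operatorname*{minimize}_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
A common solver is the method of \citet{nesterov1983} driven by mini-batch gradients, known as the \emph{accelerated stochastic gradient} (\ASG) method. It starts from $x_{-1}=x_0$ and computes
\begin{align}
y_{k+1}&=x_k+\beta(x_k-x_{k-1}),\label{eq:y}\\
x_{k+1}&=y_{k+1}-\alpha g_{k+1},\label{eq:x}
\end{align}
where $g_k$ is the average of $\nabla f_i(y_k)$ over a mini-batch $S_k$ of $m$ indices. Throughout, each $f_i$ is $L$-smooth and $\mu$-strongly-convex, $Q=L/\mu$, and the parameters take their standard values
\begin{equation}\label{eq:params}
\alpha=\frac1L,\qquad \beta=\frac{\sqrt Q-1}{\sqrt Q+1}.
\end{equation}
This paper gives an elementary account of why this choice can diverge.

\subsection{Previous Work with Deterministic Gradients}

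With exact gradients, the parameters \eqref{eq:params} reduce the objective gap at the rate $(1-1/\sqrt Q)^k$ \citep{nesterov2004}. The method is less robust when the curvature it meets varies from step to step. \citet{rogozin2018} prove convergence for time-varying objectives with a common minimizer when the number of changes is limited.

\citet{attia2021} show that two nearby runs on a smooth convex function can separate exponentially fast, by arranging that the curvature between them switches between $0$ and $L$. They motivate their construction with a product of $2\times2$ matrices that has period three and grows exponentially. The same mechanism is at work below, and their product is the counterpart of our cyclic example with $n=3$.

\subsection{Previous Work with Stochastic Gradients}

\citet{liu2020} prove that \ASG\ can diverge on a least-squares problem with Gaussian data, where the sample curvatures are unbounded. \citet{banman2022} relate the divergence of momentum under covariate shift to parametric resonance. In the other direction, \citet{gupta2024} obtain acceleration when the noise is smaller than the gradient, and \citet{wu2026} proves contraction for independent samples and small step-sizes.

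Our subject is Theorem~3 of \citet{assran2020}. It assumes that $n\ge3$, that $\Pr(i\in S_k)=m/n$ for all $i$ and $k$, and that
\begin{equation}\label{eq:norepeat}
S_{k+1}\ne S_k\quad\text{almost surely, for all }k.
\end{equation}
The mini-batches may be dependent. The theorem asserts that for every $x_0$ there are $L$-smooth, $\mu$-strongly-convex quadratics with a common minimizer $\xs$ (the \emph{interpolation condition}) for which $\E\norm{y_k-\xs}\to\infty$.

Their proof takes $m=1$ and $Q$ large, and it gives one term curvature $L$ in a direction where all others have curvature $\mu$. It writes the method as a product of $2d\times2d$ matrices, block-diagonalizes the product, and finds the spectral radius of a block through a Jordan form. That radius involves the product $\Pi_k$ of the lengths of the runs of steps, up to time $k$, that avoid the exceptional term. The proof ends with the approximation
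\begin{equation}\label{eq:approx}
\E\big[\Pi_k^{1/k}\big]\approx(n-1)^{1/n}>1
\end{equation}
and infers growth of the iterates from growth of the spectral radius. We know of no other proof of this theorem.

\subsection{Contributions}

We keep the example of Assran and Rabbat and replace its analysis. A one-step induction gives the error $\norm{y_k-\xs}$ exactly, so the matrix products, the Jordan form and the passage from spectral radii to trajectories are not needed. Jensen's inequality takes the place of \eqref{eq:approx}. The complete argument is the substitution in Section~\ref{sec:prelim} and the proof in Section~\ref{sec:main}.

Our statement differs from theirs in two ways. It does not need uniform marginals, and it adds condition \eqref{eq:delta} below, which excludes sampling that almost always returns to the term used two steps earlier. Some addition is unavoidable, since the theorem as printed is false (Corollary~\ref{cor:false}). Condition \eqref{eq:delta} follows from \eqref{eq:approx}, so we lose no case that the original argument reaches. It holds for every $n\ge3$ under uniform sampling without repeats and under any order based on epochs.

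The rest of the paper is not needed for the proof. It shows that \eqref{eq:delta} is necessary for stationary sampling, and it treats mini-batches of size $m>1$, which the original proof leaves aside.

\section{Preliminaries and Analysis Framework}\label{sec:prelim}

The law of the sequence $(S_k)_{k\ge1}$ is fixed in advance. Let $0<\mu<L$, and consider the quadratics
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12(x-\xs)^\top H_i(x-\xs),\qquad \mu I\preceq H_i\preceq LI.
\end{equation}
They satisfy the interpolation condition, and their average $f$ is also $L$-smooth and $\mu$-strongly-convex. Write $H_S$ for the average of $H_i$ over $i\in S$.

Put $q=1/\sqrt Q$ and $\rho=1-q$, so that
\[
\beta=\frac{\rho}{1+q},\qquad 1+\beta=\frac{2}{1+q},\qquad 1-\frac\mu L=\rho(1+q).
\]
As is usual for a recurrence with a double root, we divide out the root. Define the rescaled error and its slope by
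\[
z_k=\rho^{-k}(x_k-\xs),\qquad s_k=z_k-z_{k-1}.
\]
Since $x_{-1}=x_0$, we have $s_0=qz_0$. Equation \eqref{eq:y} becomes
\begin{equation}\label{eq:yz}
y_{k+1}-\xs=\frac{\rho^k}{1+q}\,(z_k+s_k).
\end{equation}
Equation \eqref{eq:x} says that $x_k-\xs=(I-H_{S_k}/L)(y_k-\xs)$, and hence
\begin{equation}\label{eq:rec}
z_k=\Theta_k(z_{k-1}+s_{k-1}),\qquad \Theta_k=\frac{LI-H_{S_k}}{L-\mu}.
\end{equation}
A mini-batch with Hessian $\mu I$ has $\Theta_k=I$, and the sequence $z$ continues along a straight line. A mini-batch with Hessian $LI$ has $\Theta_k=0$, and the sequence jumps to zero.

\section{The Finite-Sum Setting}

\subsection{An Impossibility Result}\label{sec:main}

Let $m=1$ and write $S_k=\{i_k\}$. For an index $j$, let
\[
N_k=\#\{t:\ 3\le t\le k,\ i_t=j,\ i_{t-2}\ne j\}.
\]
We assume that, for some $j$,
\begin{equation}\label{eq:delta}
\delta:=\liminf_{k\to\infty}\frac{\E N_k}{k}>0.
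\end{equation}

\begin{theorem}\label{thm:main}
Let the sampling satisfy \eqref{eq:norepeat} and \eqref{eq:delta}, and let $Q=L/\mu$ be large enough that $2^\delta\rho>1$. For every $d\ge1$ and every $x_0\in\R^d$ there are quadratics $f_1,\dots,f_n$ of the form \eqref{eq:quad} on which the \ASG\ method with parameters \eqref{eq:params} satisfies
\[
\lim_{k\to\infty}\E\norm{y_k-\xs}=\infty.
\]
The growth is exponential in $k$.
\end{theorem}

\begin{proof}
Choose $\xs$ with $\norm{x_0-\xs}=1$. Take $H_j=LI$, and $H_i=\mu I$ for $i\ne j$. Define a counter by $a_0=\sqrt Q$ and
\[
a_k=\begin{cases}a_{k-1}+1&\text{if }i_k\ne j,\\ 0&\text{if }i_k=j.\end{cases}
\]
Then $z_k=a_ks_k$ for all $k$. This holds for $k=0$, and if it holds for $k-1$, then \eqref{eq:rec} gives
\[
\begin{array}{lll}
s_k=s_{k-1}, & z_k=(a_{k-1}+1)s_k & \text{if }i_k\ne j,\\[2pt]
s_k=-z_{k-1}=-a_{k-1}s_{k-1},\quad & z_k=0 & \text{if }i_k=j.
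\end{array}
\]
So the slope changes only when $j$ is drawn, and it is then multiplied by $-a_{k-1}$. Since $\norm{s_0}=q$, equation \eqref{eq:yz} yields
\begin{equation}\label{eq:exact}
\norm{y_{k+1}-\xs}=\frac{\rho^k\,(a_k+1)}{\sqrt Q+1}\prod_{t\le k:\ i_t=j}a_{t-1}.
\end{equation}
Every factor $a_{t-1}$ in the product is at least $1$, because $a_0\ge1$ and $j$ is never drawn twice in a row. If $t$ is counted by $N_k$, then neither $i_{t-1}$ nor $i_{t-2}$ equals $j$, so $a_{t-1}\ge2$. The product is therefore at least $2^{N_k}$. By Jensen's inequality and \eqref{eq:delta},
\[
(\sqrt Q+1)\,\E\norm{y_{k+1}-\xs}\ \ge\ \rho^k\,2^{\E N_k}\ \ge\ \big(2^{\delta-o(1)}\rho\big)^k\ \longrightarrow\ \infty.\qedhere
\]
\end{proof}

Identity \eqref{eq:exact} is the analogue, for the iterates themselves, of the spectral radius formula in Lemma~1 of \citet{assran2020}. When $d\ge3$ we can also make $Q$ the exact condition number of $f$ and of every $f_i$, as they do in their example. Give all terms the curvatures $\mu$ and $L$ along two orthogonal directions perpendicular to $x_0-\xs$. The iterates stay on the line through $x_0$ and $\xs$, so they are unchanged.

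\paragraph{Condition \eqref{eq:delta} is implicit in the original proof.}
Consider the maximal runs of steps in $\{1,\dots,k\}$ that avoid $j$. Each run of length at least $2$, except possibly the last, is followed by a step counted by $N_k$. Applying $\log\ell\le\sqrt\ell$ to these runs, and then Cauchy--Schwarz, gives $\log\Pi_k\le\sqrt{k(N_k+1)}$. Since $e^u\le1+2u$ on $[0,1]$,
\[
\E\big[\Pi_k^{1/k}\big]\le1+2\sqrt{(\E N_k+1)/k}.
\]
Thus even the weak form $\liminf_k\E[\Pi_k^{1/k}]>1$ of \eqref{eq:approx} implies \eqref{eq:delta}.

\subsection{Examples}

The usual sampling schemes satisfy \eqref{eq:delta} for every $n\ge3$ and every $j$.

\paragraph{Uniform sampling without repeats.}
Let $i_1$ be uniform, and let each later index be uniform among the $n-1$ indices that differ from its predecessor. Then $\Pr(i_t=j)=\frac1n$ and $\Pr(i_t=i_{t-2}=j)=\frac1{n(n-1)}$, so $\delta=\frac{n-2}{n(n-1)}>0$.

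\paragraph{Epochs.}
Let each epoch of $n$ steps visit every index once, in any deterministic or random order that respects \eqref{eq:norepeat}. The draws of $j$ in epochs $r$ and $r+3$ are at least $2n+1\ge7$ steps apart. One of the three gaps between them is therefore at least $3$, and the draw that ends this gap is counted. Hence $N_k\ge k/(3n)-2$ and $\delta\ge1/(3n)$. By \eqref{eq:exact}, the method diverges on \emph{every} sample path once $2^{1/(3n)}\rho>1$.

\paragraph{Cyclic order.}
Here every factor after the first in \eqref{eq:exact} equals $n-1$, so $\norm{y_k-\xs}^{1/k}\to\rho\,(n-1)^{1/n}$. This is the rate that \eqref{eq:approx} predicts. For instance, with the order $1,2,3,1,2,3,\dots$, with $j=3$ and with $Q=25$, the vectors $z_0,z_1,\dots$ are the following multiples of $s_0$:
\[
5,\ 6,\ 7,\ 0,\ -7,\ -14,\ 0,\ 14,\ 28,\ 0,\ -28,\ -56,\ 0,\ \dots
\]
Each epoch doubles the rescaled error, so the true error grows by the factor $2(4/5)^3=1.024$.

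\subsection{Convergent Sampling Orders}

We now show that \eqref{eq:delta} is not an artifact of the example. For mini-batches of any size, let
\[
M_k=\#\{t:\ 3\le t\le k,\ S_t\ne S_{t-2}\}.
\]

\begin{theorem}\label{thm:upper}
For all quadratics of the form \eqref{eq:quad}, every sequence of mini-batches and all $k\ge1$,
\[
\norm{y_{k+1}-\xs}\le3\rho^k\left(\frac{12k}{M_k+1}\right)^{M_k+1}\norm{x_0-\xs}.
\]
\end{theorem}

The Hessians need not commute. Appendix~\ref{app:upper} proves the theorem by an energy argument, and Appendix~\ref{app:cors} derives the two corollaries below.

\begin{corollary}\label{cor:false}
Let $1\le m<n$. Draw an ordered pair of distinct mini-batches uniformly at random, and alternate between them forever. Then \eqref{eq:norepeat} holds and $\Pr(i\in S_k)=m/n$. Nevertheless, $\sup_k\E\norm{y_k-\xs}<\infty$ for all $L$-smooth, $\mu$-strongly-convex quadratics, where $\xs$ minimizes $f$. Under interpolation, $\norm{y_{k+1}-\xs}\le36k\rho^k\norm{x_0-\xs}$ for $k\ge1$.
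\end{corollary}

This scheme meets all the printed hypotheses of Theorem~3 of \citet{assran2020}, and no choice of quadratics, dimension or condition number makes it diverge.

\begin{corollary}\label{cor:iff}
Let $m=1$ and assume \eqref{eq:norepeat}.
\begin{enumerate}
\item[(a)] If $(i_k)$ is stationary, then $\E\norm{y_k-\xs}\to\infty$ for some $L$, $\mu$ and some quadratics \eqref{eq:quad} if and only if \eqref{eq:delta} holds for some $j$. This is equivalent to $\Pr(i_3\ne i_1)>0$.
\item[(b)] In general, if $\E M_k/k\to0$, then $y_k\to\xs$ in probability for all quadratics \eqref{eq:quad}. Otherwise $\E\norm{y_k-\xs}$ is unbounded for some $L$, $\mu$ and some quadratics \eqref{eq:quad}.
\end{enumerate}
\end{corollary}

\subsection{Larger Mini-Batches}

Suppose the data are split once into at least three disjoint mini-batches of size $m$. Then Theorem~\ref{thm:main} and its proof apply unchanged: let $i_k$ label the mini-batch, and give curvature $L$ to every term of mini-batch $j$. When mini-batches can overlap, the outcome depends on the size of $n$ relative to $m$.

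\begin{theorem}\label{thm:batch}
(a) There is an absolute constant $C$ such that, if $m\ge2$ and $n\ge Cm^2$, the conclusion of Theorem~\ref{thm:main} holds for all sufficiently large $Q$ under each of the following schemes:
\begin{enumerate}
\item[(i)] given the past, $S_k$ is uniform among the $m$-subsets other than $S_{k-1}$;
\item[(ii)] $m$ divides $n$, and each epoch cuts a fresh uniform permutation into mini-batches, conditioned on its first mini-batch differing from the preceding one.
\end{enumerate}
(b) If $n=3$, $m=2$, $d=1$, and the three mini-batches are visited cyclically, then $y_k\to\xs$ for all quadratics \eqref{eq:quad}.
\end{theorem}

The proof is in Appendix~\ref{app:batch}. A random starting point in the cycle gives the scheme in (b) uniform marginals, and this scheme never has $S_t=S_{t-2}$. So for overlapping mini-batches, the hypothesis $n\ge3$ is insufficient even after alternation is excluded.

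\section{Conclusions}

On the example of Assran and Rabbat, the rescaled error moves along straight lines. Each draw of the exceptional term reverses the slope and multiplies it by the number of steps spent away from that term. The method diverges when these factors outweigh $\rho^k$. Strict alternation makes every factor after the first equal to one, and Theorem~\ref{thm:upper} shows that alternation is stable for all other quadratics as well.

Two questions remain. For non-stationary sampling we do not claim that \eqref{eq:delta} is necessary for divergence in expectation, since very rare sample paths can dominate the mean. We also have not determined the smallest $n$ for which overlapping mini-batches of size $m$ can diverge.

\begin{thebibliography}{9}

\bibitem[Assran and Rabbat(2020)]{assran2020}
M.~Assran and M.~Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. In \emph{ICML}, PMLR 119:410--420, 2020. arXiv:2002.12414.

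\bibitem[Attia and Koren(2021)]{attia2021}
A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167, 2021.

\bibitem[Banman et~al.(2022)]{banman2022}
K.~Banman, L.~Peet-Pare, N.~Hegde, A.~Fyshe, and M.~White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.

\bibitem[Gupta et~al.(2024)]{gupta2024}
K.~Gupta, J.~W. Siegel, and S.~Wojtowytsch. Nesterov acceleration despite very noisy gradients. In \emph{NeurIPS}, 2024. arXiv:2302.05515.

\bibitem[Liu and Belkin(2020)]{liu2020}
C.~Liu and M.~Belkin. Accelerating SGD with momentum for over-parameterized learning. In \emph{ICLR}, 2020. arXiv:1810.13395.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Doklady AN SSSR}, 269:543--547, 1983.

\bibitem[Nesterov(2004)]{nesterov2004}
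Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Rogozin et~al.(2018)]{rogozin2018}
A.~Rogozin, C.~A. Uribe, A.~Gasnikov, N.~Malkovsky, and A.~Nedi\'c. Optimal distributed optimization on slowly time-varying graphs. arXiv:1805.06045, 2018.

\bibitem[Wu(2026)]{wu2026}
W.~B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The matrices in \eqref{eq:rec} are symmetric and satisfy $0\preceq\Theta_k\preceq I$. Let $R_k=\max\{\norm{z_k},\norm{z_{k-1}}\}$. For a single fixed Hessian, linear growth bounds of the following kind are known; see \citet{attia2021}. We need one for two Hessians in alternation.

\begin{lemma}\label{lem:alt}
Let $\ell\ge1$, and let $z_k$ follow \eqref{eq:rec} from arbitrary $z_{-1}$ and $z_0$. If $\Theta_k=\Theta_{k-2}$ for $3\le k\le\ell$, then $R_\ell\le12\ell R_0$.
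\end{lemma}

\begin{proof}
Put $w_k=2z_{k-1}-z_{k-2}$, so that $z_k=\Theta_kw_k$. Put $P_k=\Theta_k(I-\Theta_k)$ and $c_k=w_k^\top P_kw_k$, and note that $0\preceq P_k\preceq I/4$. For $3\le k\le\ell$,
\[
s_k-s_{k-1}=-(I-\Theta_k)w_k,\qquad s_k+s_{k-1}=z_k-z_{k-2}=\Theta_k(w_k-w_{k-2}).
\]
Take the inner product of these two identities. Since $P_k=P_{k-2}\succeq0$,
\[
\norm{s_k}^2-\norm{s_{k-1}}^2=-c_k+w_k^\top P_kw_{k-2}\le\tfrac12(c_{k-2}-c_k).
\]
So the energy $2\norm{s_k}^2+c_k+c_{k-1}$ is non-increasing on $2\le k\le\ell$.

The triangle inequality gives $\norm{z_1}\le\norm{w_1}\le3R_0$ and $\norm{z_2}\le\norm{w_2}\le7R_0$. Hence $\norm{s_1}\le4R_0$ and $\norm{s_2}\le10R_0$, and the energy at $k=2$ is at most $(200+58/4)R_0^2$. It follows that $\norm{s_k}\le11R_0$ for $1\le k\le\ell$, and so $R_\ell\le(1+11\ell)R_0\le12\ell R_0$.
\end{proof}

Cut the sequence $1,\dots,k$ just before each time counted by $M_k$. This leaves $M_k+1$ intervals whose lengths $\ell_0,\dots,\ell_{M_k}$ sum to $k$, and Lemma~\ref{lem:alt} applies on each of them. By the inequality of arithmetic and geometric means,
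\[
R_k\le R_0\prod_{r=0}^{M_k}(12\ell_r)\le R_0\left(\frac{12k}{M_k+1}\right)^{M_k+1}.
\]
Finally, $R_0=\norm{x_0-\xs}$, and \eqref{eq:yz} gives $\norm{y_{k+1}-\xs}\le3\rho^kR_k$. \qed

\section{Proofs of Corollaries~\ref{cor:false} and~\ref{cor:iff}}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
The two mini-batches are distinct and each is uniformly distributed, which gives the claims about the sampling. If $\mu=L$, then $y_{k+1}=x_k$ is the minimizer of the $k$th mini-batch and the remaining claims are immediate. So let $\mu<L$. Under interpolation, apply Theorem~\ref{thm:upper} with $M_k=0$.

In general $\nabla f_i(x)=H_i(x-\xs)+\nabla f_i(\xs)$. With $G=\max_i\norm{\nabla f_i(\xs)}$, step $t$ of \eqref{eq:rec} acquires an additive term of norm at most $\rho^{-t}G/L$. We use linearity, and apply Lemma~\ref{lem:alt} from time $t$ onward to each of these terms. This gives
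\[
\norm{y_{k+1}-\xs}\le36k\rho^k\norm{x_0-\xs}+\frac{36G}{L}\sum_{t=1}^k(k-t+1)\rho^{k-t}
\le36k\rho^k\norm{x_0-\xs}+\frac{36G}{\mu},
\]
which is bounded in $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Note that $M_k$ is the sum of the counts $N_k$ over the $n$ choices of $j$.

(a) By stationarity, $\delta=\Pr(i_3=j,\ i_1\ne j)$, and these numbers sum over $j$ to $\Pr(i_3\ne i_1)$. If the sum is positive, Theorem~\ref{thm:main} applies to some $j$. If it is zero, then $M_k=0$ almost surely, and Theorem~\ref{thm:upper} gives $\E\norm{y_k-\xs}\to0$.

(b) With $u_k=(M_k+1)/k$, the bound in Theorem~\ref{thm:upper} equals $3\big(\rho\,(12/u_k)^{u_k}\big)^k\norm{x_0-\xs}$. If $\E M_k/k\to0$, then $(12/u_k)^{u_k}\to1$ in probability, so the bound tends to $0$ in probability. Otherwise there are $j$ and $\varepsilon>0$ with $\E N_k\ge\varepsilon k$ for infinitely many $k$. When $2^\varepsilon\rho>1$, the lower bound $\rho^k2^{\E N_k}$ from the proof of Theorem~\ref{thm:main} is then unbounded.
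\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

\paragraph{Part (a).}
Use the quadratics from the proof of Theorem~\ref{thm:main}, with any $j$. Call step $k$ a \emph{hit} if $j\in S_k$. Then $\Theta_k=(1-1/m)I$ at hits and $\Theta_k=I$ at other steps. A hit now moves $z$ only part of the way to zero. We compensate by spacing the hits widely, as \citet{attia2021} do for small step-sizes.

Suppose that $z_{k-1}=a_{k-1}s_{k-1}$, and put $b=a_{k-1}+1$. If step $k$ is not a hit, then $s_k=s_{k-1}$ and $z_k=a_ks_k$ with $a_k=b$. If it is a hit and $b\ge13m$, then
\begin{equation}\label{eq:hit}
s_k=\Big(1-\frac bm\Big)s_{k-1},\qquad \norm{s_k}\ge12\norm{s_{k-1}},\qquad z_k=a_ks_k\ \text{ with }\ a_k=-\frac{(m-1)b}{b-m}\ge-2m.
\end{equation}

Divide time into windows of $p=\lfloor n/m\rfloor$ steps. Call a window \emph{good} if it has exactly one hit and this hit is among its first $\lfloor p/2\rfloor$ steps. Call it \emph{quiet} if its first $p-1$ steps contain no hit. We claim that, once $p$ exceeds an absolute constant, a window is good with probability at least $1/6$ and quiet with probability at least $1/(2p)$, conditionally on all earlier windows. Let $K=\binom nm$.
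\begin{itemize}
\item Under (i), the conditional probability of a hit at any step lies between $\frac{Km/n-1}{K-1}$ and $\frac{Km/n}{K-1}$. Since $Km/n\ge n-1$, it equals $(1+o(1))/p$ uniformly as $p\to\infty$. The two probabilities therefore tend to $1/(2e)>1/6$ and $1/e$.
\item Under (ii), the windows are the epochs. Before conditioning, the single hit is uniform among the $p$ steps. The conditioning removes an event of probability $1/K\le1/(2p)$. The two probabilities are therefore at least $1/2-1/p$ and $1/(2p)$.
\end{itemize}

Choose $C$ so large that the claim applies and $p\ge30m$. Take $a_0=\sqrt Q\ge13m$. If $a\ge13m$ at the start of a good window, then \eqref{eq:hit} applies at its hit. At least $15m$ further steps follow in the window, so $a\ge13m$ again at its end.

Now let $r=\lfloor k/p\rfloor$. With probability at least $6^{-r}/(2p)$, the first $r$ windows are good and the next is quiet. On this event $a_k\ge0$ and $\norm{s_k}\ge12^rq$. By \eqref{eq:yz},
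\[
\E\norm{y_{k+1}-\xs}\ge\frac{2^{\lfloor k/p\rfloor}\rho^k}{2p(\sqrt Q+1)},
\]
which grows exponentially once $2^{1/p}\rho>1$.

\paragraph{Part (b).}
Let $\theta_i=(L-H_i)/(L-\mu)\in[0,1]$, and let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $\theta_1,\theta_2,\theta_3$. The scalars $\Theta_k$ cycle through the values $\phi_i=(\sigma_1-\theta_i)/2\in[0,1]$. One period acts on $(z_k,z_{k-1})$ by the product of the three matrices
\[
\begin{bmatrix}2\phi_i&-\phi_i\\1&0\end{bmatrix}.
\]
This product has determinant $D=\phi_1\phi_2\phi_3\in[0,1]$ and trace $8D-2P$, where $P=\phi_1\phi_2+\phi_2\phi_3+\phi_3\phi_1$. The roots of a real polynomial $\xi^2-\tau\xi+D$ lie in the closed unit disc when $|D|\le1$ and $|\tau|\le1+D$. So it suffices to show that $|8D-2P|\le1+D$, for then $z_k=O(k)$ and $y_k\to\xs$ by \eqref{eq:yz}.

Since $P\ge3D$, we have $8D-2P\le2D\le1+D$. It remains to show that $2P\le1+9D$. Expanding gives $4P=\sigma_1^2+\sigma_2$ and $8D=\sigma_1\sigma_2-\sigma_3$. As $\sigma_1\sigma_2\ge9\sigma_3$, we get $9D\ge\sigma_1\sigma_2$. It is therefore enough that
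\[
2+(2\sigma_1-1)\sigma_2-\sigma_1^2\ge0.
\]
If $\sigma_1\le1/2$, this follows from $\sigma_2\le\sigma_1^2\le1/4$. If $\sigma_1>1/2$, we use $\sigma_2\ge\sigma_1-1$, which follows from $\prod_i(1-\theta_i)\ge0$. The left side is then at least $\sigma_1^2-3\sigma_1+3>0$. \qed

\end{document}
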